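# Exact Co-Selection of Features and Instances for Compact Rare Categories in a Smooth Background with Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised rare category analysis asks for the members and the relevant features of small compact classes that overlap an unknown majority. We give an algorithm that recovers both exactly. It assumes independent examples, compact and mutually distinct classes, and a smooth background: any $s$ irrelevant features of an example fall near prescribed values with probability at most $\rho^s$, for a fixed $\rho<1$. The features may otherwise be arbitrarily dependent.

Suppose each class holds more than a fraction $p\le 1/e$ of $n$ examples in $\mathbb R^d$ and has at least $r\ge C\log n$ relevant features. Put $t=\lceil 2\log(1/p)/\log(r/\log(1/p))\rceil$. The algorithm takes time $n^{O(1)}d^{O(t)}$ and succeeds with high probability once $n\ge C^tp^{-2}\log(nd)$, where $C$ depends only on $\rho$. For $r\le d^{1/3}$, we prove a statistical query lower bound whose exponent has the same order.

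The main tool is a new comparison theorem for spread distributions, with leading constant one. It also shows that a planted clique of size $C\sqrt n$ can be recovered in polynomial time in every $\rho$-spread random graph.

## 1 Introduction

A rare category is a small group of examples that resemble one another on some features and look ordinary on the rest. Consider a manufacturing fault that affects one unit in ten thousand. The faulty units give nearly equal readings on a few dozen sensors, and each reading is within its normal range. Neither the units nor the sensors are known, and the sensors of healthy units are correlated in unknown ways.

He and Carbonell [13] proposed selecting the instances and the features together. They proved that, under a gap condition, the global optimum of a nonconvex program identifies the relevant subspace. Their algorithm, PALM, searches for a local optimum. It handles one minority class and needs its prior and its number of relevant features. The basic question remained open. Rare category analysis rests on the premise that the minority is compact and the majority is smooth [12]. Is that premise enough to find the minority efficiently, with no labels and no model of the majority?

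We show that it is, when smoothness is required in coordinate subspaces of all dimensions. The difficulty is that smoothness is one-sided: it bounds the probabilities of small boxes, but gives neither independence nor concentration around the mean. We prove that a convex relaxation with nonnegative weights nevertheless cannot gain much more from a smooth background than from independent noise.

Our contributions are the following.

**Comparison Theorem.** A random $X\in\{0,1\}^N$ is *$\rho$-spread* if $\Pr[X_v=1\text{ for all }v\in S]\le\rho^{|S|}$ for every $S\subseteq[N]$. For any fixed $T\subseteq[0,1]^N$ and $\eta>0$, we bound the largest excess of $\langle z,X\rangle$ over $(\rho+\eta)\|z\|_1$, for $z\in T$, in terms of the Gaussian width of $T$ (Theorem 3.1).

**Exact Co-Selection.** Under the five conditions of Theorem 4.1, our algorithm outputs every minority class with its relevant features. It does not need the number of classes, and it needs only lower bounds on their sizes and dimensions. It runs in polynomial time whenever the number of relevant features is at least a fixed positive power of $1/p$.

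**Lower Bound.** For $C\log(1/p)\le r\le d^{1/3}$, statistical query algorithms need complexity $d^{\Omega(\log(1/p)/\log(r/\log(1/p)))}$ (Theorem 5.1).

**Planted Cliques.** The classical $C\sqrt n$ guarantee holds in every $\rho$-spread random graph, for each fixed $\rho<1$ (Theorem 6.1).

Section 2 discusses earlier work. Section 3 gives the relaxation and the comparison theorem, Section 4 the algorithm, and Section 5 the lower bound. Section 6 treats planted cliques and the assumptions, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

Four lines of work are close to ours.

**Projective Clustering.** The goal here is a large set of points that fits in a narrow box on many coordinates. The sampling algorithms of [22] and [20] have guarantees on arbitrary data. For a cluster of proportion $p$ and a fixed balance parameter, their exponent of $d$ is proportional to $\log(1/p)$. Our model is more restrictive, and in it the exponent falls as the number of relevant features grows. For example, when $r=1/p=d^{0.1}$, their time is $d^{\Theta(\log d)}$ and ours is polynomial.

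**Planted Cliques and Bicliques.** Cliques of size $C\sqrt n$ can be recovered among independent edges [1], even if an adversary deletes edges outside the clique [9]. The semirandom algorithms of [3, 4] allow arbitrary edges away from the clique, and [4] certifies the absence of unbalanced bicliques by higher moments. These results start from independent edges between the clique and the other vertices. Our graph model needs no independent edges anywhere. It contains the model of [9] and is incomparable with those of [3, 4].

**Moment Relaxations.** Diakonikolas, Hopkins, Pensia and Tiegel [5] proved that every subgaussian distribution has sum-of-squares moment certificates. We take from them the idea of applying a comparison theorem to the feasible set of a relaxation. Their theorem does not cover spread vectors. For instance, an equal mixture of the zero vector and a Bernoulli($\rho$) product is $\rho$-spread, yet it has variance of order $N$ in a unit direction. Our calculation for independent noise, Lemma 3.2, adapts standard moment arguments [17] and their sparse version [6].

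**Spread Distributions.** The selector process theorem of Park and Pham [21] implies that suprema of nonnegative linear forms of a spread vector are controlled by those of a Bernoulli product, up to a constant factor. The closest earlier result is Li's recent theorem [18] that a $\rho$-spread set can be covered by two coupled Bernoulli($\rho$) sets; see also [8]. It gives a version of our comparison with main term $2\rho\|z\|_1$, which could serve our purpose when $\rho<1/2$. For $\rho\ge1/2$ that bound is vacuous. Our main term is $(\rho+\eta)\|z\|_1$, which covers every $\rho<1$.

Our proof uses Zadik's inequality between Gaussian width and integrated estimation error [24], and a standard bound on selection bias by mutual information [23]. Khribch and Chérief-Abdellatif [15] combine these tools for subgaussian vectors, and [19] gives a Bayesian proof of the spread lemma. The new step is to estimate each level set of the weight vector at its own noise level. This uses only upper tails of sums over sets, which spreadness provides.

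## 3 Optimization Framework

### 3.1 Notation

Let $x_1,\dots,x_n\in\mathbb R^d$ be independent examples, not necessarily identically distributed. They have fixed unknown labels $y_i\in\{0,1,\dots,M\}$, where $0$ denotes the majority. An i.i.d. sample from a mixture is covered by conditioning on its labels.

Class $c$ has members $A_c=\{i:y_i=c\}$ and a fixed set $B_c\subseteq[d]$ of relevant features. We put $B_0=\emptyset$ and $r_c=|B_c|$. An entry $(i,j)$ is *free* if $j\notin B_{y_i}$.

Fix a resolution $w\ge0$. Two points *agree* on feature $j$ if their $j$th coordinates differ by at most $w$. Fix also $\gamma\in(0,1)$, and put
$$\rho=1-\gamma,\qquad \varepsilon=\gamma^5/50 .$$

For a nonempty bounded $T\subseteq\mathbb R^N$, the Gaussian and Rademacher widths are
$$g(T)=\mathbb E\sup_{z\in T}\langle z,G\rangle,\qquad \beta(T)=\mathbb E\sup_{z\in T}\langle z,\sigma\rangle,$$
where $G$ is standard Gaussian and $\sigma$ has independent uniform signs. By Jensen's inequality, deleting coordinates increases neither width. Logarithms are natural.

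### 3.2 Objective Function

Choose an example $x_h$ as an *anchor*. Let $X^h_{ij}=1$ if $i\ne h$ and $x_i$ agrees with $x_h$ on feature $j$, and let $X^h_{ij}=0$ otherwise. As in [13], binary vectors $a$ and $b$ select instances and features. We score a selection by its agreements with the anchor. Let $R\subseteq[n]$ be the set of examples not yet assigned to a class.

**Problem 1**
$$\max_{a,b}\ \sum_{i\in R}\sum_{j}a_ib_jX^h_{ij}\qquad\text{s.t. }\ \sum_i a_i\le k,\quad \sum_j b_j\le r,\quad a_i,b_j\in\{0,1\}.$$

To relax it, fix an integer $t\ge1$. The variables are linear functionals $\Lambda,\Lambda_1,\dots,\Lambda_n$ on polynomials of degree at most $2t$ in $b_1,\dots,b_d$. Write $a_i=\Lambda_i[1]$ and $Z_{ij}=\Lambda_i[b_j]$.

**Problem 2** Maximize $V(Z)=\sum_{i\in R}\sum_jZ_{ij}X^h_{ij}$ subject to:

- (R1) $\Lambda[1]\le1$, and $0\le\Lambda_i[q^2]\le\Lambda[q^2]$ for all $i$ and all $q$ of degree at most $t$;
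- (R2) $\Lambda$ is nonnegative on monomials of degree $2t$, $\ \Lambda[(\sum_jb_j)^{2t}]\le r^{2t}$, and $\Lambda[(\sum_jb_j^2)^t]\le r^t$;
- (R3) $0\le Z_{ij}\le a_i$, $\ \sum_jZ_{ij}\le ra_i$, and $\sum_ia_i\le k$.

This is a semidefinite program. A feasible pair $(a,b)$ of Problem 1 gives a feasible point: let $\Lambda$ be evaluation at $b$, and let $\Lambda_i=a_i\Lambda$.

Let $T_r\subseteq[0,1]^{n\times d}$ be the set of feasible matrices $Z$. It does not depend on the data, and the entries of each $Z\in T_r$ sum to at most $kr$.

### 3.3 Justification

We must show that Problem 2 cannot collect a high score from the background. The following theorem reduces this to a calculation with independent noise.

**Theorem 3.1.** *Let $X\in\{0,1\}^N$ be $\rho$-spread, let $T\subseteq[0,1]^N$ be fixed and nonempty, and let $0<\eta\le1-\rho$ and $0<\delta<1$. With probability at least $1-\delta$,*
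$$\sup_{z\in T}\Big(\langle z,X\rangle-(\rho+\eta)\|z\|_1\Big)\le\frac{66\,g(T)}{\eta^2}+\frac{\log(1/\delta)}{\eta}.$$
*The same holds with $66\,g(T)$ replaced by $K\beta(T)$, where $K\ge1$ is a universal constant.*

**Proof** See Appendix A.

The theorem involves neither $N$ nor the way $T$ is described. It therefore applies to the fractional solutions of any relaxation. For ours, the width is small.

**Lemma 3.2.** *Let $0<\theta\le1$. If $r\ge2t\theta^{-2}(n/k)^{1/t}$ and $k\ge\theta^{-2t}\sqrt{4tn\log d}$, then $\beta(T_r)\le3\theta kr$.*

**Proof** See Appendix B.

Thus weight placed on a spread background earns at most about $\rho$ per unit, while weight placed on a compact class earns almost $1$.

## 4 Anchored Co-Selection

Algorithm 1 tries every anchor, working from large subspaces to small ones.

**Algorithm 1 Anchored Co-Selection**

**Input:** the examples, and $w,\gamma,k,r_0,t$

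**Output:** pairs consisting of an instance set and a feature set

1. $R:=[n]$
2. **for** $r=d$ down to $r_0$, and for $h=1$ to $n$, **do**
3. &emsp;If $h\notin R$, go to the next iteration
4. &emsp;Find a feasible $Z$ for Problem 2 within $\varepsilon kr/2$ of the optimum
5. &emsp;**if** $V(Z)\ge(1-\varepsilon)kr$ **then**
6. &emsp;&emsp;$u_j:=\frac1k\sum_iZ_{ij}$ for each feature $j$
7. &emsp;&emsp;$\hat A:=\{h\}\cup\{i:\sum_ju_jX^h_{ij}\ge(1-\gamma^2/4)r\}$
8. &emsp;&emsp;$\hat B:=$ the features on which at least a fraction $1-\gamma/2$ of the pairs of distinct members of $\hat A$ agree
9. &emsp;&emsp;Output $(\hat A,\hat B)$ and set $R:=R\setminus\hat A$
10. &emsp;**end if**
11. **end for**

Step 5 tests whether the anchor belongs to a class with about $r$ relevant features. Step 6 extracts approximate feature weights. Step 7 uses them to select the instances, and Step 8 uses the instances to select the features.

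**Theorem 4.1.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $0<\delta<1/2$, and let $k\le n$, $r_0$ and $t$ be positive integers. Suppose that:*

1. *(Smoothness.) For every $i$, every $\xi\in\mathbb R^d$ and every $S\subseteq[d]\setminus B_{y_i}$, the probability that $x_i$ agrees with $\xi$ on all of $S$ is at most $\rho^{|S|}$.*
2. *(Compactness.) Almost surely, for each $c\ge1$, any two members of $A_c$ agree on at least $(1-\varepsilon/2)r_c$ features of $B_c$. Also, on each feature of $B_c$, at least a fraction $1-\gamma/2$ of the pairs of distinct members agree.*
3. *(Distinctness.) Almost surely, for distinct $c,c'\ge1$, a member of $A_c$ and a member of $A_{c'}$ agree on at most $(1-\gamma)r_c$ features of $B_c\cap B_{c'}$.*
4. *Every minority class has more than $k$ members and at least $r_0$ relevant features.*
5. *$k\ge C^t\sqrt{n\log(nd/\delta)}$ and $r_0\ge C\max\{t(n/k)^{1/t},\ \log(n/\delta)\}$.*

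*Then, with probability at least $1-\delta$, Algorithm 1 outputs exactly the pairs $(A_c,B_c)$, $1\le c\le M$. Its running time is $n^{O(1)}d^{O(t)}$.*

**Proof** See Appendix C.

Condition 1 is the only restriction on the distribution of the majority. It holds if $2Lw\le\rho$ and, for every $s$, each marginal on $s$ irrelevant features has density at most $L^s$. Such a density bound holds for:

- an arbitrary random vector plus independent noise whose coordinates are independent with density at most $L$;
- any Gaussian with covariance at least $\nu^2I$, with $L=1/(\nu\sqrt{2\pi})$;
- any log-concave distribution with covariance at least $\nu^2I$, with $L=O(1/\nu)$, since isotropic log-concave densities on $\mathbb R^s$ are at most $O(1)^s$ [16];
- any mixture of distributions that satisfy the bound with the same $L$.

Condition 2 holds if each class lies in a box of side $w$ in its relevant subspace. Its first part also follows from the hyper-ball assumption of [13] when the radius is at most $w\sqrt{\varepsilon r_c/8}$. Condition 3 is vacuous for a single minority class. Conditions 1–3 replace the hypotheses of [13] and are not consequences of them.

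Choosing $t$ gives the complexity in terms of the rarity $p$.

**Corollary 4.2.** *Assume conditions 1–4, and let $p=k/n\le1/e$ and $\kappa=r_0/\log(1/p)$. There is $C'=C'(\gamma)$ such that, if*
$$r_0\ge C'\log(n/\delta)\qquad\text{and}\qquad n\ge C'p^{-2-C'/\log\kappa}\log(nd/\delta),$$
*then Algorithm 1 with $t=\lceil2\log(1/p)/\log\kappa\rceil$ succeeds with probability at least $1-\delta$. Its running time is*
$$n^{O(1)}\,d^{\,O(1+\log(1/p)/\log\kappa)}.$$

**Proof** See Appendix C.

In particular, the time is polynomial if $r_0\ge p^{-\alpha}$ for a fixed $\alpha>0$. The sample size depends only logarithmically on $d$.

## 5 Lower Bound

A statistical query algorithm with tolerance $\tau$ accesses the data distribution only through queries. Each query is a function with values in $[-1,1]$, and the answer may be any number within $\tau$ of its expectation. This is a standard model for planted problems [10]. Our construction follows the moment-matching method of [7].

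**Theorem 5.1.** *For every $\gamma\in(0,1)$ there is $\kappa_0$ with the following property. Let $p\le1/e$, $r\le d^{1/3}$ and $\kappa=r/\log(1/p)\ge\kappa_0$. Consider two-class mixtures on $[0,1]^d$, with minority prior $p$ and $r$ relevant features, whose samples satisfy conditions 1 and 2 with $w=\rho/4$. Suppose an algorithm makes at most $Q$ queries of tolerance $\tau$ and finds the relevant features of every such mixture with probability at least $2/3$. Then*
$$Q/\tau\ge\tfrac14\,d^{\,\log(1/p)/(32\log\kappa)}.$$

**Proof** See Appendix D.

The ratio $\log(1/p)/\log\kappa$ therefore governs both bounds. Theorem 5.1 concerns a restricted model, and Algorithm 1 reads individual examples. The theorem is evidence that our exponent has the right order, rather than a lower bound for all algorithms.

## 6 Discussion

### 6.1 Planted Cliques without Independence

Theorem 3.1 needs no independence at all. Call a random graph $\rho$-spread if its vector of edge indicators is $\rho$-spread.

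**Theorem 6.1.** *For every $\rho=1-\gamma\in(0,1)$ there are a constant $C$ and a polynomial-time algorithm with the following property. Let $H_0$ be a $\rho$-spread random graph on $[n]$, and let $S$ be a fixed set of $k\ge C\sqrt n$ vertices. Let $H$ contain the clique on $S$, with all its other edges chosen arbitrarily from those of $H_0$. Given $H$ and $k$, the algorithm outputs $S$ with probability at least $1-1/n$.*

**Proof** See Appendix E.

This goes beyond deleting edges from an independent graph. For example, group the possible edges into disjoint pairs and independently keep one uniformly chosen edge from each pair. The result is $1/2$-spread. For any fixed $q<1$, the graph $G(n,q)$ misses both edges of some pair with high probability, so it contains no such graph.

### 6.2 Limits of the Assumptions

The density requirement $2Lw<1$ cannot be weakened to $2Lw\le1$. Let the majority be uniform on $[0,2w]^d$, so that $L=1/(2w)$. Let $k$ minority examples equal $w$ on the relevant features and be uniform elsewhere. Add one more minority example that is uniform on the whole cube. The class is compact, but the extra member cannot be distinguished from the majority.

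The factor $p^{-2}$ in the sample size corresponds to the planted clique barrier. Take $n=d$, $w=0$, uniformly random bits, and a square block of ones. Replacing the exponent $2$ in Corollary 4.2 by a smaller constant would recover blocks of side $n^{1/2-\alpha}$ in polynomial time, for some $\alpha>0$. This is conjectured to be impossible; see [10].

## 7 Conclusion

Compact, distinct rare categories in a smooth background can be recovered exactly, together with their features, under the size conditions of Theorem 4.1. The features need not be independent, because spread distributions obey a one-sided comparison with independent noise. Two questions remain: (1) the best dependence on $\gamma$, which we have not optimized; and (2) whether a similar result holds when the relevant subspaces are not aligned with the axes.

## Appendix

### A. Proof of Theorem 3.1

We observe a nearly maximizing weight vector in Gaussian noise. Its level sets can be estimated from observations that reveal little about $X$, and a spread vector cannot be unusually dense on sets chosen with little information.

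**Upper tails.** Write $X(S)=\sum_{v\in S}X_v$. For $\lambda\ge0$, expanding the product and then applying Hoeffding's lemma gives
$$\mathbb Ee^{\lambda X(S)}=\mathbb E\prod_{v\in S}\big(1+(e^\lambda-1)X_v\big)\le\big(1+\rho(e^\lambda-1)\big)^{|S|}\le e^{(\lambda\rho+\lambda^2/8)|S|}.\tag{1}$$
For nonempty $S$ and $s\ge0$, this yields the known bound (see [14])
$$\Pr[X(S)\ge\rho|S|+s]\le e^{-2s^2/|S|}.\tag{2}$$

**Conditioning on failure.** Let $\Gamma=66g(T)/\eta^2+\log(1/\delta)/\eta$. Suppose that the supremum in the theorem exceeds $\Gamma$ with probability greater than $\delta$. Let $\tilde X$ have the law of $X$ conditioned on this event. Choose $z\in T$ as a function of $\tilde X$ so that always
$$\langle z,\tilde X\rangle-(\rho+\eta)\|z\|_1>\Gamma.\tag{3}$$
The random vector $z$ has a finite range $T_0\subseteq T$. Put $\rho'=\rho+\eta/8$. By (1), every fixed $S$ satisfies
$$\mathbb E\exp\big(\eta(\tilde X(S)-\rho'|S|)\big)\le1/\delta.\tag{4}$$

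**Estimation in Gaussian noise.** Let $G$ be standard Gaussian and independent of $\tilde X$. For $\lambda>0$ define
$$Y_\lambda=\lambda z+G,\qquad \operatorname{mmse}(\lambda)=\mathbb E\|z-\mathbb E[z\mid Y_\lambda]\|_2^2,\qquad I(\lambda)=I(z;Y_\lambda),$$
where $I(\cdot\,;\cdot)$ is mutual information. Since $z$ is a function of $\tilde X$, and $Y_\lambda$ depends on $\tilde X$ only through $z$, we also have $I(\lambda)=I(\tilde X;Y_\lambda)$. We claim that
$$\int_0^\infty\frac{I(\lambda)}{\lambda^2}\,d\lambda=\int_0^\infty\operatorname{mmse}(\lambda)\,d\lambda\le2g(T).\tag{5}$$
The equality follows by Tonelli's theorem from the identity $I(\lambda)=\int_0^\lambda s\operatorname{mmse}(s)\,ds$ of [11].

The inequality is due to Zadik [24], and we recall its proof. The function
$$\Phi(\lambda)=\max_{y\in T_0}\Big(\langle y-z,G\rangle-\tfrac\lambda2\|y-z\|_2^2\Big)$$
is continuous, piecewise linear, and zero for large $\lambda$. Its maximizers are those of $\langle y,Y_\lambda\rangle-\lambda\|y\|_2^2/2$, so we may choose a maximizer $y_\lambda$ that is a function of $Y_\lambda$. Outside finitely many points, $\Phi'(\lambda)=-\|y_\lambda-z\|_2^2/2$. The conditional mean minimizes squared error, so
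$$g(T)\ge\mathbb E\Phi(0)=\frac12\int_0^\infty\mathbb E\|y_\lambda-z\|_2^2\,d\lambda\ge\frac12\int_0^\infty\operatorname{mmse}(\lambda)\,d\lambda .$$

**One level set.** Fix $s\in(0,1)$, and let $\hat z=\mathbb E[z\mid Y_{1/s}]$. Define
$$U_s=\{v:z_v>s\},\quad S_s=\{v:\hat z_v>(1-\eta/4)s\},\quad D_s=\{v:|z_v-\hat z_v|>\eta s/4\}.$$
Then
$$U_s\subseteq S_s\cup D_s,\qquad S_s\subseteq U_{(1-\eta/2)s}\cup D_s,\qquad \mathbb E|D_s|\le\frac{16\operatorname{mmse}(1/s)}{\eta^2s^2}.\tag{6}$$

The set $S_s$ is a function of $Y_{1/s}$. We use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. Take $P$ to be the joint law of $(\tilde X,Y_{1/s})$, $P'$ the product of its marginals, and $f=\eta(\tilde X(S_s)-\rho'|S_s|)$. By (4),
$$\mathbb E\tilde X(S_s)\le\rho'\,\mathbb E|S_s|+\frac{I(1/s)+\log(1/\delta)}{\eta}.$$
Combining this with (6) and $\rho'\le1$ gives
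$$\mathbb E\tilde X(U_s)\le\rho'\,\mathbb E|U_{(1-\eta/2)s}|+\frac{32\operatorname{mmse}(1/s)}{\eta^2s^2}+\frac{I(1/s)+\log(1/\delta)}{\eta}.\tag{7}$$

**All level sets.** Since $z\in[0,1]^N$,
$$\int_0^1\tilde X(U_s)\,ds=\langle z,\tilde X\rangle,\qquad \int_0^1|U_{(1-\eta/2)s}|\,ds\le\frac{\|z\|_1}{1-\eta/2}.$$
Also $\rho'\le(\rho+\eta)(1-\eta/2)$, because $\rho+\eta\le1$. Integrate (7) over $s\in(0,1)$, substitute $\lambda=1/s$, and apply (5). The result is
$$\mathbb E\langle z,\tilde X\rangle-(\rho+\eta)\mathbb E\|z\|_1\le\frac{64g(T)}{\eta^2}+\frac{2g(T)+\log(1/\delta)}{\eta}\le\Gamma.$$
This contradicts (3) and proves the Gaussian bound.

**The Rademacher bound.** The theorem of Bednorz and Latała [2] gives a universal constant $K_0\ge1$ and sets $T',T''$ with
$$T\subseteq T'+T'',\qquad \sup_{z'\in T'}\|z'\|_1\le K_0\beta(T),\qquad g(T'')\le K_0\beta(T).$$
Let $\pi$ clip each coordinate to $[0,1]$. It is a Euclidean contraction, so $g(\pi(T''))\le g(T'')$ by the Sudakov–Fernique inequality. If $z=z'+z''\in T$, then $\pi(z)=z$, and hence $\|z-\pi(z'')\|_1\le\|z'\|_1$.

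Every coordinate of $X-(\rho+\eta)\mathbf 1$ lies in $[-1,1]$. So the supremum over $T$ exceeds the supremum over $\pi(T'')$ by at most $K_0\beta(T)$. Apply the Gaussian bound to $\pi(T'')$ and take $K=67K_0$. ∎

### B. Proof of Lemma 3.2

Let $\sigma_1,\dots,\sigma_n$ be the rows of the sign matrix $\sigma$, and let $Z\in T_r$. The univariate polynomial $\theta r+(\theta r)^{1-2t}s^{2t}-s$ is nonnegative on $\mathbb R$. It is therefore a sum of squares of polynomials of degree at most $t$. Substitute $s=\langle b,\sigma_i\rangle$, apply $\Lambda_i$, and sum over $i$. By (R1) and (R3),
$$\langle Z,\sigma\rangle\le\theta kr+(\theta r)^{1-2t}\,\Lambda\Big[\sum_i\langle b,\sigma_i\rangle^{2t}\Big].\tag{8}$$

For $J=(j_1,\dots,j_{2t})\in[d]^{2t}$, put $b_J=b_{j_1}\cdots b_{j_{2t}}$ and $W_J=\sum_i\sigma_{ij_1}\cdots\sigma_{ij_{2t}}$. The value of $\Lambda$ in (8) is $\sum_JW_J\Lambda[b_J]$, and every $\Lambda[b_J]$ is nonnegative. Call $J$ *even* if each index occurs in it an even number of times.

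If $J$ is even, then $W_J=n$, and $J$ is constant on the pairs of some perfect matching of $[2t]$. There are at most $(2t)^t$ matchings. For each one, the monomials $b_J$ with $J$ constant on its pairs sum to $(\sum_jb_j^2)^t$. By (R2), the even sequences contribute at most $n(2tr)^t$.

If $J$ is not even, then $W_J$ is a sum of $n$ independent uniform signs. Let $\Delta$ be the maximum of these sums and $0$. It is a maximum of at most $d^{2t}$ centered subgaussian variables with variance proxy $n$, so $\mathbb E\Delta\le\sqrt{4tn\log d}$. By (R2), these sequences contribute at most $r^{2t}\Delta$.

Both estimates are uniform in $Z$. Hence
$$\beta(T_r)\le\theta r\Big(k+n\Big(\frac{2t}{\theta^2r}\Big)^t+\theta^{-2t}\sqrt{4tn\log d}\Big)\le3\theta kr.\qquad∎$$

### C. Proofs of Theorem 4.1 and Corollary 4.2

We define three events, each of probability at least $1-\delta/3$ when $C$ is large enough. We then show that the algorithm is correct on their intersection.

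Conditional on $x_h$, the free entries of $X^h$ form a $\rho$-spread vector. This follows from condition 1 and the independence of the examples. Also, condition 5 and $k\le n$ give $k\ge C^2\log(nd/\delta)$.

**Event 1.** *For every anchor $h$, every integer $r\in[r_0,d]$ and every $Z\in T_r$,*
$$\sum_{(i,j)\text{ free}}Z_{ij}\big(X^h_{ij}-(1-\gamma/2)\big)\le\varepsilon kr.\tag{9}$$

Take $\theta=\varepsilon\gamma^2/(24K)$. If $C\ge2\theta^{-2}$, then Lemma 3.2 applies to every $r\ge r_0$. Condition on $x_h$, and apply the Rademacher form of Theorem 3.1 to the projection of $T_r$ on the free entries. Use $\eta=\gamma/2$ and failure probability $\delta/(3nd)$. The resulting bound is at most
$$\varepsilon kr/2+(2/\gamma)\log(3nd/\delta)\le\varepsilon kr .$$
Now take a union bound over $h$ and $r$.

**Event 2.** *If $c\ge1$, $i\in A_c$ and $i'\notin A_c$, then $x_i$ and $x_{i'}$ agree on at most $(1-\gamma^2/2)r_c$ features of $B_c$.*

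Let $S=B_c\setminus B_{y_{i'}}$, and condition on $x_i$. By (2), the number of agreements in $S$ is at most $(1-\gamma)|S|+\gamma^2r_c/2$, except with probability $e^{-\gamma^4r_c/2}$.

Let $s$ be the number of agreements in $B_c\setminus S$. Then $|S|\le r_c-s$. Also $s\le(1-\gamma)r_c$, by condition 3 or because $B_0=\emptyset$. The total number of agreements is therefore at most
$$s+(1-\gamma)(r_c-s)+\gamma^2r_c/2\le(1-\gamma^2/2)r_c .$$
The union bound over pairs costs $n^2e^{-\gamma^4r_0/2}\le\delta/3$.

**Event 3.** *If $c\ge1$, $h\in A_c$ and $j\notin B_c$, then less than a fraction $1-\gamma/2$ of the other members of $A_c$ agree with $x_h$ on $j$.*

By (2) and condition 4, this fails with probability at most $nde^{-\gamma^2k/2}\le\delta/3$.

From now on, assume these events and conditions 2 and 3. We maintain the following invariant, which holds initially: *$R$ is the union of $A_0$ and the classes not yet output, and each of those classes has $r_c\le r$.*

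**An accepted solution concentrates on the class of the anchor.** Suppose Step 5 accepts, and let $c=y_h$. Let $F$ be the total weight of $Z$ on free entries. Let $P$ be its total weight on $A_c\times B_c$, which is zero if $c=0$. By (9),
$$(1-\varepsilon)kr\le V(Z)\le(kr-F)+(1-\gamma/2)F+\varepsilon kr,$$
so $F\le4\varepsilon kr/\gamma$.

Consider a row $i\in R$ in a minority class $c'\ne c$. By Event 2 and the invariant, $x_i$ agrees with the anchor on at most $(1-\gamma^2/2)r$ features of $B_{c'}$. Since $Z_{ij}\le a_i$, the non-free entries of this row contribute at most $(1-\gamma^2/2)ra_i$ to $V(Z)$. By (R3), $\sum_{i\notin A_c}ra_i\le kr-P$. Therefore
$$(1-\varepsilon)kr\le F+P+(1-\gamma^2/2)(kr-P).$$
Rearranging gives
$$kr-P\le\frac{2}{\gamma^2}(\varepsilon kr+F)\le\frac{10\varepsilon}{\gamma^3}kr=\frac{\gamma^2}{5}kr.$$
In particular, $P>0$ and $c\ge1$. The weights in Step 6 satisfy
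$$0\le u_j\le1,\qquad\sum_{j\in B_c}u_j\ge(1-\gamma^2/5)r,\qquad\sum_{j\notin B_c}u_j\le\gamma^2r/5 .$$

**The output is exact.** The invariant gives $r_c\le r$. By condition 2, each $i\in A_c\setminus\{h\}$ has
$$\sum_ju_jX^h_{ij}\ge(1-\gamma^2/5-\varepsilon/2)r\ge(1-\gamma^2/4)r.$$
By Event 2, each $i\notin A_c$ has
$$\sum_ju_jX^h_{ij}\le(1-\gamma^2/2+\gamma^2/5)r<(1-\gamma^2/4)r.$$
Thus $\hat A=A_c$. Condition 2 gives $B_c\subseteq\hat B$. Averaging Event 3 over the members of $A_c$ gives $\hat B\subseteq B_c$. So Step 9 outputs a correct pair and preserves the invariant.

**No class is missed.** Suppose a class with $r_c=r$ is still in $R$ when one of its members becomes the anchor. Select $k$ other members and the features $B_c$. By condition 2, this feasible point has value at least $(1-\varepsilon/2)kr$. Step 5 therefore accepts, and the class is output. Hence the invariant survives each decrease of $r$, and no minority class remains after round $r_0$.

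**Running time.** We solve at most $nd$ semidefinite programs, each of size $n\,d^{O(t)}$.

Their feasible sets are bounded. Indeed, let $\mu_s$ be the maximum of $\Lambda[q^2]$ over monomials $q$ of degree $s$. Then $\mu_0\le1$ and $\mu_t\le r^t$. Cauchy–Schwarz gives $\mu_s\le(\mu_{s-1}+\mu_{s+1})/2$ for $0<s<t$, so every $\mu_s\le r^t$. By (R1), all moments of $\Lambda$ and the $\Lambda_i$ are then at most $r^t$ in absolute value.

There is also an explicit rational interior point. Take $\Lambda$ to be half the expectation under the uniform law on $[0,1/d]^d$, and take $\Lambda_i=\Lambda/(2n)$. The ellipsoid method therefore performs Step 4 in time $n^{O(1)}d^{O(t)}$. ∎

**Proof of Corollary 4.2.** Put $\ell=\log(1/p)\ge1$, and assume $C\ge2$. Take $C'=4C^2$. Since $n\ge1/p$, we have $\kappa\ge4C^2>e^2$. Hence $t\le2\ell$ and $p^{-1/t}\le\sqrt\kappa$, which give
$$Ct\,p^{-1/t}\le2C\ell\sqrt\kappa\le\ell\kappa=r_0 .$$
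The requirement on $k$ in condition 5 is equivalent to $n\ge C^{2t}p^{-2}\log(nd/\delta)$. It holds because $C^{2t}\le C^2p^{-4\log C/\log\kappa}$. ∎

### D. Proof of Theorem 5.1

Let $\varphi(s)=w^{-1}\mathbf 1\{s\le w\}-1$ and $\varphi_S(x)=\prod_{j\in S}\varphi(x_j)$. Under the uniform law $U$ on $[0,1]^d$, the functions $\varphi_S$ are orthogonal. They satisfy $|\varphi_S|\le w^{-|S|}$ and $\mathbb E_U\varphi_S^2\le w^{-|S|}$.

Put $m_0=\log(1/p)/(4\log\kappa)$ and $m=\lfloor m_0\rfloor$. For a set $B$ of $r$ features, define
$$f_{\min}=\prod_{j\in B}(1+\varphi(x_j))=\sum_{S\subseteq B}\varphi_S,\qquad f_{\rm maj}=1-\frac p{1-p}\sum_{S\subseteq B,\ 1\le|S|\le m}\varphi_S .$$

**The mixture is admissible.** The minority is uniform on $[0,w]^B\times[0,1]^{[d]\setminus B}$, so it satisfies conditions 1 and 2.

Choose $\kappa_0\ge e$ so that $4e\log\kappa\le w\kappa$ for all $\kappa\ge\kappa_0$. If $m=0$, the sum in $f_{\rm maj}$ is empty. Otherwise its absolute value is at most
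$$\Big(\frac{er}{mw}\Big)^m\le\Big(\frac{er}{m_0w}\Big)^{m_0}=\Big(\frac{4e\kappa\log\kappa}{w}\Big)^{m_0}\le\kappa^{2m_0}=p^{-1/2}.$$
Here we used that $s\mapsto(er/(sw))^s$ increases for $s\le r/w$. Since $\sqrt p/(1-p)<1$ for $p\le1/e$, the function $f_{\rm maj}$ is a density with values in $[0,2]$. For nonempty $S$, a majority example agrees with a given point on $S$ with probability at most $2(2w)^{|S|}\le\rho^{|S|}$. So condition 1 holds.

**A fixed query rarely detects $B$.** The mixture $P_B$ has density
$$(1-p)f_{\rm maj}+pf_{\min}=1+p\sum_{S\subseteq B,\ |S|>m}\varphi_S .$$
Let $q$ be a query, and put $\hat q(S)=\mathbb E_U[q\varphi_S]$. Bessel's inequality gives $\sum_{|S|=s}\hat q(S)^2\le w^{-s}$. By Cauchy–Schwarz, $\sum_{|S|=s}|\hat q(S)|\le(d/w)^{s/2}$. For uniformly random $B$, we have $\Pr[S\subseteq B]\le(r/d)^{|S|}$. Therefore
$$\mathbb E_B\big|\mathbb E_{P_B}q-\mathbb E_Uq\big|\le\sum_{s>m}\Big(\frac r{\sqrt{dw}}\Big)^s\le2d^{-m_0/8}.\tag{10}$$
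The last step uses $r/\sqrt{dw}\le d^{-1/8}\le1/2$. This holds for large $\kappa_0$, since $d\ge r^3\ge\kappa_0^3$.

**Adaptive queries.** Let the oracle answer $\mathbb E_Uq$ whenever that answer is valid. Fix the algorithm's random choices, and consider the run in which every answer is $\mathbb E_Uq$. Its queries and its output do not depend on $B$.

By (10) and Markov's inequality, the actual run differs from this one with probability at most $2Qd^{-m_0/8}/\tau$. The fixed output equals $B$ with probability at most $1/d\le1/6$. Success with probability $2/3$ thus requires $2Qd^{-m_0/8}/\tau\ge1/2$, which is the claimed bound. ∎

### E. Proof of Theorem 6.1

Let $A$ be the adjacency matrix of $H$, with ones on the diagonal. Maximize $\langle Z,A\rangle$, to within $k$, over symmetric matrices satisfying
$$Z\succeq0,\qquad 0\le Z_{ij}\le1,\qquad\operatorname{tr}Z\le k,\qquad\sum_{i,j}Z_{ij}\le k^2 .$$
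The matrix $\mathbf 1_S\mathbf 1_S^\top$ is feasible, so the computed $Z$ has value at least $k^2-k$. In the rest of this proof, implied constants depend only on $\gamma$.

Project the feasible set on the pairs $i<j$ that are not contained in $S$. The projection has Gaussian width at most $\frac k2\mathbb E\|W\|_{\rm op}=O(k\sqrt n)$. Here $W$ is symmetric, with zero diagonal and independent standard Gaussian entries above it.

Apply Theorem 3.1 to $H_0$ with $\eta=\gamma/2$ and $\delta=1/(2n)$. Let $F$ be the off-diagonal weight of $Z$ outside $S\times S$. On those entries, every edge of $H$ is an edge of $H_0$. Hence
$$k^2-k\le\langle Z,A\rangle\le(k^2-F)+(1-\gamma/2)F+O(k\sqrt n),$$
so $F=O(k\sqrt n)$.

The weight of $Z$ outside $S\times S$ is at most $F+k$, and its weight inside is at least $k^2-2k-F$. Since its entries are at most $1$,
$$\sum_{i,j}\big|Z_{ij}-(\mathbf 1_S\mathbf 1_S^\top)_{ij}\big|=O(k\sqrt n).$$
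Let $\hat S$ be the set of rows of $Z$ with sum at least $k/2$. Each vertex of $\hat S\triangle S$ contributes at least $k/2$ to the sum above. So $|\hat S\triangle S|=O(\sqrt n)\le\gamma k/8$ when $C$ is large.

By (2), except with probability $ne^{-\gamma^2k/2}\le1/(2n)$, every vertex outside $S$ has at most $(1-\gamma/2)k$ neighbors in $S$. Then $\sum_{j\in\hat S}A_{ij}$ is at least $(1-\gamma/8)k$ for $i\in S$, and at most $(1-3\gamma/8)k$ for $i\notin S$. Thresholding this sum at $(1-\gamma/4)k$ returns $S$. ∎
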